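# The Critical Exponent for the Hamiltonian Condition in Time Optimal Problems with Boundary Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** For state-constrained parabolic problems with free terminal time and boundary controls in $L^\sigma$, $\sigma>N+1$, Raymond and Zidani completed Pontryagin's principle by an equation for a Hamiltonian functional. We show that this equation can fail when $\sigma<N-1$. For each $N\ge3$ we construct a problem for the linear heat equation, with nonnegative controls, a linear running cost and a time independent nonlocal state constraint. It has a global solution with continuous state whose Pontryagin multiplier is normal and unique up to a factor, and whose Hamiltonian is not constant. Conversely, the equation holds for solutions with continuous state whenever $\sigma>N-1$, provided the time and state derivatives of the boundary nonlinearity are bounded independently of the control. The case $\sigma=N-1$ is left open.

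**Keywords.** Free terminal time, boundary control, state constraints, unbounded controls, Hamiltonian functional, counterexample.

## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with smooth boundary $\Gamma$. Set $Q_T=\Omega\times]0,T[$ and $\Sigma_T=\Gamma\times]0,T[$. The state equation is
$$y_t-\Delta y+f(\cdot,y)=0\ \text{ in }Q_T,\qquad \partial_ny+g(\cdot,y,v)=0\ \text{ on }\Sigma_T,\qquad y(0)=y_0. \tag{1}$$
A triplet $(y,v,T)$ is admissible if $y\in C(\overline Q_T)$ and $v\in L^\sigma(\Sigma_T)$ satisfy (1) and
$$v(s,t)\in K_V(s)\ \text{ a.e.},\qquad \Phi(t,y(t))\in\mathcal C\ \text{ for all }t\in[0,T]. \tag{2}$$
Problem $(\mathcal P)$ is to minimize, over admissible triplets,
$$J(y,v,T)=\int_{Q_T}F(\cdot,y)+\int_{\Sigma_T}G(\cdot,y,v)+\int_\Omega L(\cdot,T,y(T)).$$

For $\sigma>N+1$, Raymond and Zidani [13] proved that a solution satisfies Pontryagin's principle (see also [5, 11]) together with a condition on a Hamiltonian functional $\mathcal H$. If the equation, the constraints and the running cost do not depend on time, this condition forces $\mathcal H$ to be constant. Conditions of this kind are also known for semilinear distributed systems [8, 12], Dirichlet controls [2], linear problems with a terminal constraint [4] and hybrid problems [6].

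One might expect the restriction on $\sigma$ to be merely technical. Measure multipliers exist in convex problems even when some controls produce discontinuous states [14]. In the one-dimensional calculus of variations, minimizers of autonomous functionals satisfy the energy identity without any a priori bound on their derivatives [1].

We prove that the restriction is real, and that the critical exponent is $N-1$. Below it, Theorem 2.1 gives a global solution which satisfies Pontryagin's principle in qualified form, while *no* multiplier satisfies the Hamiltonian condition. We know of no earlier example of this kind for a parabolic problem. Above it, Theorem 2.2 extends the result of [13] under the assumptions of Section 2.

The example combines two mechanisms. First, the state constraint imposes a cost which varies along a very rough curve, although its derivative vanishes there. This is the phenomenon found by Whitney [15], and we realize it by a convex envelope formula in the spirit of [3]. Second, the optimal trajectory would profit from slowing down, but cannot do so cheaply, because heat sources in the far tail of the heat kernel are very sensitive to a dilation of time. The same sensitivity makes Petrowsky's regularity criterion [10] depend on the diffusion coefficient.

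These sources are built in Section 3 and assembled into a trajectory in Section 4. The two theorems are proved in Sections 5 and 6.

## 2 Assumptions. Main results

Equation (1) is understood by testing against smooth functions with zero normal derivative, or equivalently by Duhamel's formula.

### 2.1 Assumptions

Let $1\le\sigma<\infty$ and $q>N/2$.

**(A1)** The functions $f,g,F,G,L$ are measurable in the space variable. They and their first derivatives in $(t,y)$ are continuous in the other variables. For $(t,y)$ in a bounded set,
$$|f|+|f_t|+|f_y|\le M_1(x),\qquad |g|\le M_2(s)+C|v|,\qquad |g_t|+|g_y|\le M_2(s),$$
$$|F|+|F_t|+|F_y|+|L|+|L_t|+|L_y|\le M_3(x),\qquad |G|+|G_t|+|G_y|\le M_4(s)+C|v|^\sigma,$$
with $M_1\in L^q(\Omega)$, $M_2\in L^\sigma(\Gamma)$, $M_3\in L^1(\Omega)$ and $M_4\in L^1(\Gamma)$.

**(A2)** $K_V$ is a measurable multimapping with nonempty closed values in $\mathbb R$.

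**(A3)** $\Phi:\mathbb R\times C(\overline\Omega)\to C(\overline\Omega)$ is of class $C^1$, the set $\mathcal C\subset C(\overline\Omega)$ is closed and convex, $y_0\in C(\overline\Omega)$, and $\Phi(0,y_0)\in\operatorname{int}\mathcal C$.

Unlike [13], we work with the Laplacian and do not let $g_t,g_y$ grow with $v$.

### 2.2 Statement of the main results

Let $(\bar y,\bar v,\bar T)$ be admissible, and evaluate all derivatives along it. A *multiplier* is a triplet $(\nu,\lambda,p)\in\mathbb R_+\times\mathcal M(\overline Q_{\bar T})\times L^1(0,\bar T;W^{1,1}(\Omega))$ such that
$$(\nu,\lambda)\ne0,\qquad\langle\lambda,z-\Phi(\cdot,\bar y)\rangle\le0\quad\text{for all }z\in C([0,\bar T];\mathcal C), \tag{3}$$
$$-p_t-\Delta p+f_yp=\nu F_y+\mu|_{Q_{\bar T}},\quad \partial_np+g_yp=\nu G_y+\mu|_{\Sigma_{\bar T}},\quad p(\bar T)=\nu L_y+\mu|_{\overline\Omega\times\{\bar T\}}, \tag{4}$$
where $\mu=\Phi_y^*\lambda$, and such that, almost everywhere on $\Sigma_{\bar T}$,
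$$\bar v(s,t)\ \text{ minimizes }\ v\mapsto\nu G(s,t,\bar y,v)-p\,g(s,t,\bar y,v)\ \text{ over }K_V(s). \tag{5}$$
The Hamiltonian functional is
$$\mathcal H(t)=\int_\Gamma(\nu G-pg)\,ds+\int_\Omega(\nu F-pf-\nabla\bar y\cdot\nabla p)\,dx.$$
Put $\mathcal H_t=\int_\Gamma(\nu G_t-pg_t)+\int_\Omega(\nu F_t-pf_t)$. The *Hamiltonian condition* is
$$\mathcal H(t)=-\nu\int_\Omega L_t\,dx-\int_t^{\bar T}\mathcal H_t(t')\,dt'-\int_{\overline\Omega\times[t,\bar T]}\Phi_t\,d\lambda\qquad\text{for a.e. }t. \tag{6}$$
Up to sign conventions, this is the integrated form of [13, (7), (9)].

Let $\ell(z)$ denote the mean value of $z$ over $\Omega$. Our example has the state equation
$$y_t-\Delta y+1=0,\qquad\partial_ny=v,\qquad y(0)=1, \tag{7}$$
and reads
$$(\mathcal P_0)\qquad\inf\Big\{\int_0^T\ell(y(t))\,dt+4(T-5)^2\ \Big|\ (7)\text{ holds},\ v\ge0,\ \Phi(y(t))\in\mathcal C\Big\}.$$
At $\bar T=5$, condition (6) says that $\mathcal H=0$.

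**Theorem 2.1.** *Let $N\ge3$. There are a smooth bounded domain $\Omega$ and $\varepsilon_0>0$ with the following property. Let $E\ge0$ be a smooth function supported in $[3,4]$, with $|E'|\le\varepsilon_0$. Then there are a continuous polynomial map $\Phi:C(\overline\Omega)\to C(\overline\Omega)$ of degree two and a set $\mathcal C$, satisfying (A3), and a pair $(\bar y,\bar v)$, such that:*

*(i) $\bar y\in C(\overline Q_5)$ and $0\le\bar v(s,t)\le M(s)$, where $M\in L^\sigma(\Gamma)$ for every $\sigma<N-1$;*

*(ii) $(\bar y,\bar v,5)$ is a global solution of $(\mathcal P_0)$ for every $1\le\sigma<N-1$;*

*(iii) up to a positive factor, this solution has exactly one multiplier, which can be normalized by $\nu=1$ and then satisfies*
$$\mathcal H(t)=-E(t)\quad\text{for a.e. }t\in\,]0,5[.$$

*In particular, if $E\not\equiv0$, no multiplier satisfies (6).*

**Theorem 2.2.** *Let $N\ge2$ and $\sigma>N-1$, and assume (A1)–(A3). Every solution of $(\mathcal P)$ has a multiplier satisfying (6). For some $d>N$ we have $\bar y\in L^1(0,\bar T;W^{1,d}(\Omega))$ and $p\in L^1(0,\bar T;W^{1,d'}(\Omega))$, so $\mathcal H$ is defined almost everywhere.*

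**Remark 2.1.** Problem $(\mathcal P_0)$ satisfies (A1)–(A3). After replacing $y$ by $y-1$, it also satisfies all the assumptions of [13] except the inequalities imposed on $\sigma$. For $N\ge4$ the example includes square integrable controls.

**Remark 2.2.** We do not settle the case $\sigma=N-1$. The constraint in Theorem 2.1 is nonlocal in space, and we do not know whether a constraint $y\le b$ can have the same effect.

## 3 The heat equation in a half-space

In Sections 3–5 we assume $N\ge3$. Set $Z(x,t)=2(4\pi t)^{-N/2}e^{-|x|^2/4t}$ for $t>0$, and $Z=0$ for $t\le0$. The potential
$$\mathcal Kv(x,t)=\int_{\mathbb R}\int_{\partial\mathbb R^N_+}Z(x-s,t-t')\,v(s,t')\,ds\,dt'$$
solves the heat equation in $\mathbb R^N_+=\{x_N>0\}$, with $\partial_n\mathcal Kv=v$. If $v$ is smooth with compact support, then $\mathcal Kv$ is smooth up to the boundary and
$$|\partial_t^j\mathcal Kv|\le C_j(1+|x|^2+|t|)^{-N/2}. \tag{8}$$

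Write $D^*P=-P_t-\Delta P$. We call $(v,P)$ a *complementary pair* if $v\ge0$ is smooth on $\partial\mathbb R^N_+\times\mathbb R$, $P\ge0$ is smooth on $\overline{\mathbb R^N_+}\times\mathbb R$, and $\partial_nP=Pv=0$ on the boundary. Double integrals are over $\mathbb R^N_+\times\mathbb R$, or over its boundary when the integrand contains boundary data.

**Proposition 3.1.** *For every $\varepsilon>0$ there is a complementary pair with compact supports such that*
$$0\le\mathcal Kv\le\varepsilon,\qquad\iint|D^*P|\le\varepsilon,\qquad\iint P\,\partial_t\mathcal Kv=1.$$

*Proof.* Let $\check Z(x,t)=Z(x,-t)$. The semigroup property gives $\iint\check Z\,\mathcal Kw=\iint|t|\check Zw$. Take $w=v_t$, where $v$ is smooth with compact support in $\{t<0\}$, and integrate by parts in time:
$$\iint\check Z\,\partial_t\mathcal Kv=\iint\Big(1-\frac N2+\frac{|s|^2}{4|t|}\Big)\check Zv. \tag{9}$$

Fix a nonzero $w\in C_c^\infty(\partial\mathbb R^N_+\times\mathbb R)$ with $w\ge0$ and $\mathcal Kw\le1$. Fix $\chi\in C_c^\infty(\mathbb R^{N+1};[0,1])$, even in $x_N$ and equal to $1$ near $\{0\}\cup\operatorname{supp}w$. In this proof $C$ depends only on $N,w,\chi$.

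Given $a>0$, choose $s_0\in\partial\mathbb R^N_+$ with $1-N/2+|s_0|^2/4>a$. Set
$$v_0=\frac1r\,w\Big(\frac{s-s_0}r,\frac{t+1}{r^2}\Big),\qquad\chi_0=\chi\Big(\frac{x-s_0}r,\frac{t+1}{r^2}\Big),\qquad m=\mathcal Kv_0(0,0)=\iint\check Zv_0.$$
As $r\to0$, we have $m\sim\check Z(s_0,-1)\,r^N\iint w$. We can therefore fix $r$ so small that $\operatorname{supp}\chi_0\subset\{t<0\}$, the bracket in (9) exceeds $a$ on $\operatorname{supp}v_0$, and
$$\iint\big(|D^*(\check Z\chi_0)|+|\partial_t(\check Z\chi_0)|\big)\le Cm. \tag{10}$$

Choose an integer $k$ with $1\le km\le2$. With $\delta_R(x,t)=(Rx,R^2t)$, put
$$v=\sum_{j=1}^kR^j\,v_0\circ\delta_{R^j},\qquad\chi_j=\chi_0\circ\delta_{R^j},\qquad y=\mathcal Kv=\sum_{j=1}^k(\mathcal Kv_0)\circ\delta_{R^j}.$$
We have $\mathcal Kv_0\le1$ everywhere, and $\mathcal Kv_0\le2m$ near the origin and near infinity. So, for $R$ large, at each point at most one term of the last sum exceeds $2m$. Hence $0\le y\le5$. For $R$ large the $\chi_j$ also have disjoint supports.

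By scale invariance, (10) holds for each $\chi_j$, and (9) gives $\iint\check Zy_t\ge akm\ge a$. For $R'$ large, define
$$P=\check Z\Big(\chi\circ\delta_{1/R'}-\chi\circ\delta_{R'}-\sum_{j=1}^k\chi_j\Big).$$
Then $(v,P)$ is a complementary pair. Away from the origin $D^*\check Z=0$, so the first two cut-off functions contribute to $\iint|D^*P|$ an amount independent of $R'$. By (10), $\iint|D^*P|\le C$.

Integration by parts in time and (10) give $\sum_j|\iint\check Z\chi_jy_t|\le C$. Since $\check Zy_t$ is integrable, we obtain $\iint Py_t\ge a-C$ for $R'$ large. As $a$ is arbitrary, it remains to multiply $v$ by $\varepsilon/5$ and to normalize $P$. □

**Proposition 3.2.** *For every $\varepsilon>0$ there is a complementary pair $(V,P)$, periodic in time and with bounded spatial supports, such that, for every $t$,*
$$0\le\mathcal KV\le\varepsilon,\qquad\int|D^*P(t)|\,dx\le\varepsilon,\qquad\int P(t)\,\partial_t\mathcal KV(t)\,dx=1. \tag{11}$$

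*Proof.* Let $(v,P^0)$ be given by Proposition 3.1 for $\varepsilon/2$, and let $\mathbf e=(1,0,\dots,0)$. For $j\in\mathbb Z$, let $(v^j,P^j)$ be its translate by $((j\bmod m)R\mathbf e,\ jh)$. Set
$$V=\sum_jv^j,\qquad\widetilde P=h\sum_jP^j.$$
We choose first $h$ small, then the integer $m$ large, then $R$ large. Distinct translates then have disjoint supports, so $(V,\widetilde P)$ is complementary, with period $mh$.

By (8) and $N/2>1$, the sum of the $|\partial_t^i\mathcal Kv^j|$, $i\le2$, over all translates but one is uniformly as small as we wish. On $\operatorname{supp}P^j$ the exceptional translate is $v^j$. Thus $\mathcal KV\le\varepsilon$, and $b(t)=\int\widetilde P\,\partial_t\mathcal KV\,dx$ is arbitrarily close in $C^1$ to
$$h\sum_j\beta(t-jh),\qquad\text{where }\ \beta(t)=\int P^0\,\partial_t\mathcal Kv\,dx.$$
This Riemann sum tends to $1$ in $C^1$ as $h\to0$. Likewise, $\int|D^*\widetilde P(t)|$ and $\int\widetilde P(t)$ are Riemann sums converging uniformly to $\iint|D^*P^0|\le\varepsilon/2$ and to $\iint P^0$. Hence $P=\widetilde P/b$ satisfies (11). □

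## 4 The reference trajectory

Let $B_r^+=\{|x|<r,\ x_N>0\}$. Fix a smooth bounded domain $\Omega$ and a function $\psi\in C_c^\infty(\Omega)$ such that
$$B_4^+\subset\Omega\subset\mathbb R^N_+,\qquad|\Omega|\ge4,\qquad\int\psi=1,\qquad|\Omega|\,\|\Delta\psi\|_\infty\le\tfrac1{10}.$$
They can be obtained by dilation, since the last quantity scales like the inverse square of the dilation factor. Set
$$\Gamma_0=\{|x|<4,\ x_N=0\},\qquad U=\overline{B_1^+}\cup\operatorname{supp}\psi,\qquad|z|_U=\max_U|z-\ell(z)|.$$

We take $\varepsilon_0=\min(1/11,\,1/(8C_0))$, where $C_0$ is the constant in (16) below, which depends only on $\Omega$ and $\psi$. Let $E$ be as in Theorem 2.1. Note that solutions of (7) with $v\ge0$ satisfy $y\ge1-t$.

### 4.1 Construction

**Proposition 4.1.** *Equation (7) has a solution $(\bar y,\bar v)$ on $[0,6]$, with $\bar y$ continuous, which has the following properties.*

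*(i) We have $0\le\bar v\le M(s)$, with $M\in L^\sigma(\Gamma)$ for all $\sigma<N-1$. For $t<1$, $\bar v=0$. For $t>1$, $\bar v>0$ on $\Gamma\setminus\Gamma_0$ and $\ell(\bar y(t))=-E(t)$.*

*(ii) For every $i\ge1$ there is a smooth $P_i\ge0$, supported in $U\times[3,4]$, with $\partial_nP_i=P_i\bar v=0$ on $\Sigma_6$ and $\int_\Omega|D^*P_i(t)|\le2^{-i}$, such that*
$$\Big|E(\tau)-E(t)+\int_\Omega D^*P_i(t)\,\big(\bar y(\tau)-\bar y(t)\big)\Big|\le C_i(\tau-t)^2\qquad(t,\tau\in[0,6]). \tag{12}$$

*(iii) There is a quadratic form $\Psi(z)=\sum_lc_l\big(\int\chi_lz\big)^2$ such that*
$$\Psi(\bar y(t)-\bar y(\tau))\ge16\big(|t-\tau|+|\bar y(t)-\bar y(\tau)|_U\big)\qquad(t,\tau\in[1,6]). \tag{13}$$
*Here the $c_l>0$ are summable, and the $\chi_l\in C_c^\infty(\Omega)$ have mean zero and are bounded in $L^1$.*

*Proof. Step 1. Form of the control.* Let $B_i$ be the ball with centre $s_i=2^{-i}\mathbf e$ and radius $2^{-i-2}$. Let $B_l'=2\mathbf e+B_l$, with centre $s_l'$. On $\Gamma_0$ the control will be
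$$v^*=\sum_iv_i+\sum_lv_l',$$
where the sources $v_i,v_l'$ are nonnegative, vanish for $t\le1$, and are supported in $B_i$ and $B_l'$ respectively.

Each source has its own small parameter $r$. It is dominated by $C/r$ times the indicator function of a boundary ball of radius $Cr$, with $C$ independent of $r$. The $\sigma$-th power of the $L^\sigma$ norm of this majorant is $O(r^{N-1-\sigma})$. We take the parameters so small that the sum of the majorants has integral at most $1$ and belongs to $L^\sigma(\Gamma)$ for every $\sigma<N-1$.

On $\Gamma\setminus\Gamma_0$ we take $\bar v=0$ for $t<1$. For $t>1$ we take it constant in space, so that $\int_\Gamma\bar v=|\Omega|(1-E')$. This constant is positive and bounded. Integrating (7) over $\Omega$ gives (i).

The function $\bar y-\mathcal Kv^*$ solves (7) with a flux which vanishes on $\Gamma_0$ and is bounded in terms of $\Omega$ only. It is therefore continuous. By reflection and interior estimates, it is smooth on $(\Omega\cup\Gamma_0)\times[0,6]$. Also, the derivatives of the potential of a source of mass at most $1$ at each time are bounded in terms of the distance to its support. Consequently:

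$(*)$ Each derivative of $\bar y-\mathcal Kv_i$ on $B_i\cap\Omega$, of $\bar y-\mathcal Kv_l'$ on $B_l'\cap\Omega$, and of $\bar y-\sum_i\mathcal Kv_i$ on $U$, has a bound independent of the choice of the sources.

*Step 2. The sources $v_i$.* Take $(V,P)$ from Proposition 3.2 with $\varepsilon=2^{-i}$. The functions
$$V^r=r^{-1}V\Big(\frac{s-s_i}r,\frac t{r^2}\Big),\qquad P^r=r^{2-N}P\Big(\frac{x-s_i}r,\frac t{r^2}\Big)$$
still satisfy (11). Moreover $\int P^r(t)=O(r^2)$ and $\int|P^r_t(t)|=O(1)$.

Set $v_i=\theta(t)V^r$, where $\theta$ is smooth, $0\le\theta\le1$, $\theta=0$ for $t\le1$ and $\theta=1$ for $t\ge2$. Then $0\le\mathcal Kv_i\le2^{-i}$, so $\sum_i\mathcal Kv_i$ is continuous.

The function $V^r-v_i$ is supported in $\{t\le2\}$. By $(*)$, the first two time derivatives of $\bar y-\mathcal KV^r$ are therefore bounded on $(B_i\cap\Omega)\times[3,4]$, independently of all the parameters. Thus $b(t)=\int P^r\bar y_t$ satisfies $b=1+O(r^2)$ and $b'=O(1)$ on $[3,4]$. Put $P_i=EP^r/b$. For $r$ small,
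$$\int|D^*P_i(t)|\le2^{1-i}\max E+O(r^2)\le2^{-i},\qquad\int P_i\bar y_t=E.$$

The state $\bar y$ is smooth on $\overline{B_i\cap\Omega}\times[0,6]$, and $\bar v$ vanishes on the relatively open set $\{P_i>0\}\cap\Sigma_6$. Differentiating the last identity gives
$$E'=-\int_\Omega D^*P_i\,\bar y_t+\int_\Gamma P_i\bar v_t=-\int_\Omega D^*P_i\,\bar y_t.$$
Now (12) is Taylor's formula in $\tau$.

*Step 3. The sources $v_l'$.* By $(*)$ and (i), there is a modulus of continuity $\omega$, independent of the $v_l'$, such that
$$|t-\tau|+|\bar y(t)-\bar y(\tau)|_U\le\omega(|t-\tau|).$$
Choose $5=h_0>h_1>\cdots\to0$ with $\omega(h_k)\le8^{-k}\omega(5)$. Let $\xi_j(t)=\sin^2(j(t-1)^+/4)$. For each $k\ge1$ there is an integer $m_k$ such that
$$\frac1{m_k}\sum_{j=1}^{m_k}\big(\xi_j(t)-\xi_j(\tau)\big)^2\ge\frac19\qquad(t,\tau\in[1,6],\ |t-\tau|\ge h_k). \tag{14}$$
Indeed, with $a=(t-1)/2>a'=(\tau-1)/2$, the summand is at least
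$$\tfrac18+\tfrac18\cos2ja-\tfrac14\cos j(a+a')-\tfrac14\cos j(a-a').$$
The angles $2a$ and $a\pm a'$ lie in $[h_k/2,5]\subset\,]0,2\pi[$, so the averages of the three cosines tend to zero uniformly.

Fix a nonzero, time independent $w\in C_c^\infty(\partial\mathbb R^N_+)$ with $w\ge0$. Since $N\ge3$, the function $W=\mathcal Kw$ is bounded, and it is not constant. Fix $\chi\in C_c^\infty(\mathbb R^N_+)$ with $\int\chi=0$ and $\int\chi W=1$. Enumerate the pairs $(k,j)$, $j\le m_k$, by one index $l$, and set
$$v_l'=2^{-k}\xi_j(t)\,r^{-1}w\Big(\frac{s-s_l'}r\Big),\qquad\chi_l=r^{-N}\chi\Big(\frac{x-s_l'}r\Big).$$
Then
$$\mathcal Kv_l'(s_l'+rx,t)=2^{-k}\int_0^\infty\xi_j(t-r^2t')\int Z(x-s,t')w(s)\,ds\,dt'.$$
This is at most $2^{-k}\sup W$, and it converges uniformly to $2^{-k}\xi_j(t)W(x)$ as $r\to0$. By $(*)$ and $\int\chi_l=0$, we also have $\int\chi_l(\bar y-\mathcal Kv_l')=O(r)$. So, for $r$ small,
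$$\Big|\int\chi_l\,\bar y(t)-2^{-k}\xi_j(t)\Big|\le\frac{2^{-k}}{24},\qquad\mathcal Kv_l'\le2^{-l}\ \text{ outside }B_l'.$$

The balls are disjoint, so $\sum_l\mathcal Kv_l'$ converges uniformly and $\bar y$ is continuous. Take $c_l=c\,2^{-k}/m_k$. By (14), $\Psi(\bar y(t)-\bar y(\tau))\ge c\,8^{-k}/16$ when $h_k\le|t-\tau|\le h_{k-1}$. This gives (13) for $c$ large. □

### 4.2 Slowing down the trajectory

Let $T\in[9/2,11/2]$, and let $y\in C(\overline Q_T)$ solve (7) with $0\le v\in L^1(\Sigma_T)$. Let $\tau$ be a measurable function with $\tau(t)=t$ for $t\le1$ and $\tau(t)\in[1,6]$ for $t>1$. Set
$$\zeta(t)=y(t)-\bar y(\tau(t)),\qquad\gamma=\ell(\zeta),\qquad\rho=\gamma+\mathbf 1_{\{t>1\}}|\zeta|_U,\qquad S=\int_0^T\rho\,dt.$$
We call $(y,\tau)$ a *tracking pair* if $\Psi(\zeta)\le4\gamma$ for $t>1$. For $t\le1$ we have $\zeta\ge0$. Hence, for a tracking pair, $\gamma\ge0$ and $\int_U|\zeta|\le|\Omega|\rho$ at all times, and $\max_U|\zeta|\le\rho$ for $t>1$.

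**Proposition 4.2.** *There is a nondecreasing function $\eta:\mathbb R_+\to[0,1/8]$, with $\eta(0+)=0$, such that every tracking pair satisfies*
$$\mathcal G:=\int_0^T\big(E(\tau(t))-E(t)\big)\,dt\le\frac12\int_0^T\gamma\,dt+\eta(S)\,S. \tag{15}$$

*Proof. Step 1. A linear bound.* Let $\Theta(t)=-\int\psi\bar y(t)$. The function $\bar y-(1-t)$ is nonnegative, with mean at most $5$. Hence
$$\Theta'=1-\int\bar y\,\Delta\psi\in[\tfrac12,\tfrac32],\qquad|\Theta''|\le5|\Omega|\,\|\Delta^2\psi\|_\infty.$$
Extend $\Theta$ to a $C^1$ function which is affine outside $[0,6]$, and define $\tilde\tau$ by $\Theta(\tilde\tau(t))=-\int\psi y(t)$. Then $\tilde\tau(0)=0$ and $|\tilde\tau-\tau|\le C\rho$. From
$$\Theta'(\tilde\tau)\,\tilde\tau'=\Theta'(\tau)-\int\zeta\,\Delta\psi$$
we get $|\tilde\tau'-1|\le C\rho$. Therefore
$$\int_0^T|\tau(t)-t|\,dt\le C_0S, \tag{16}$$
with $C_0$ depending only on $\Omega$ and $\psi$. In particular $\mathcal G\le S/8$.

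It remains to show that, for each fixed $i$,
$$\mathcal G\le\frac12\int_0^T\gamma\,dt+(1+C_0)2^{-i}S\qquad\text{whenever $S$ is small enough.} \tag{17}$$
We may then define $\eta(r)$ as the supremum of $(\mathcal G-\frac12\int\gamma)^+/S$ over tracking pairs with $0<S\le r$. Put $h=2^{-i}/C_i$.

*Step 2. Times at which $|\tau(t)-t|\ge h$.* We claim that, for $S$ small, at all such times
$$\Psi(\bar y(\tau(t))-\bar y(t))\le2\Psi(\zeta(t))\le8\gamma(t). \tag{18}$$
Fix $l$ and let $R_l(t)=\int\chi_l(y(t)-\bar y(t))$. For $t>1$,
$$|R_l|\le C(\sqrt\gamma+|\tau-t|),\qquad|R_l'|=\Big|\int(y-\bar y)\Delta\chi_l\Big|\le C(1+\gamma),$$
where the last bound uses $y\ge1-t$. Since $\int\gamma\le S$, these bounds and (16) show that $\sup_{[1,T]}|R_l|\to0$ as $S\to0$, uniformly over tracking pairs.

By (13), some finite partial sum $\Psi_0$ of $\Psi$ satisfies
$$\Psi_0(\bar y(\tau)-\bar y(t))\ge\tfrac34\Psi(\bar y(\tau)-\bar y(t))\ge12h$$
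for all $t,\tau\in[1,6]$ with $|\tau-t|\ge h$. By the triangle inequality, $\Psi_0(\bar y(\tau(t))-\bar y(t))^{1/2}\le\Psi(\zeta(t))^{1/2}+o(1)$, uniformly as $S\to0$. This proves (18).

*Step 3. Use of $P_i$.* Since $v\ge0$, $P_i\ge0$ and $P_i\bar v=0$,
$$\int_{Q_T}D^*P_i\,(y-\bar y)=\int_{\Sigma_T}P_i(v-\bar v)\ge0.$$
Adding this to $\mathcal G$ gives
$$\mathcal G\le\int_1^T\Big[E(\tau)-E(t)+\int_\Omega D^*P_i(t)\big(\bar y(\tau)-\bar y(t)\big)\Big]dt+2^{-i}S.$$
Where $|\tau-t|<h$, the bracket is at most $2^{-i}|\tau-t|$, by (12). Elsewhere it is at most
$$2|E(\tau)-E(t)|+|\bar y(\tau)-\bar y(t)|_U\le\tfrac1{16}\Psi(\bar y(\tau)-\bar y(t))\le\tfrac12\gamma,$$
by (13) and (18). Together with (16), this proves (17). □

## 5 Proof of Theorem 2.1

Part (i) is contained in Proposition 4.1.

### 5.1 The state constraint

Set $\alpha(r)=8\int_0^r\eta(12r')\,dr'$. This function is convex, nondecreasing and $1$-Lipschitz, and
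$$\alpha(r)=o(r)\ \text{ as }r\to0,\qquad\alpha(r)\ge4r\,\eta(6r).$$
For $\tau\in[1,6]$ and $z\in C(\overline\Omega)$, put
$$\Lambda_\tau(z)=\Psi(z)-E(\tau)+\Psi(z-\bar y(\tau))+\alpha(|z-\bar y(\tau)|_U).$$
Let $\Lambda(z)$ be the infimum of $\sum_j\theta_j\Lambda_{\tau_j}(z_j)$ over all $\tau_j\in[1,6]$ and all finite convex combinations $z=\sum_j\theta_jz_j$. The function $\Lambda$ is convex and locally bounded, hence continuous. Both $\Lambda$ and $\Psi$ are unchanged when a constant is added to $z$. Define
$$\Phi(z)=z+\Psi(z)\mathbf 1,\qquad\mathcal C=\{z\in C(\overline\Omega)\mid\Lambda(z)\le\ell(z)\},\qquad\mathcal E=\Lambda-\Psi.$$
Then $\mathcal C$ is closed and convex, and $\Phi(z)\in\mathcal C$ if and only if $\ell(z)\ge\mathcal E(z)$.

**Proposition 5.1.** *For all $z\in C(\overline\Omega)$ and $t\in[1,6]$,*
$$\mathcal E(z)\le-E(t)+\Psi(z-\bar y(t))+\alpha(|z-\bar y(t)|_U), \tag{19}$$
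$$\mathcal E(z)\ge\min_{\tau\in[1,6]}\Big\{-E(\tau)+\tfrac14\Psi(z-\bar y(\tau))+\alpha(|z-\bar y(\tau)|_U)\Big\}. \tag{20}$$

*Proof.* Inequality (19) says that $\Lambda\le\Lambda_t$. For (20), take a convex combination $z=\sum\theta_jz_j$, and set $\zeta_j=z_j-\bar y(\tau_j)$ and $A_j=\Psi(z-\bar y(\tau_j))$. We have
$$\sum\theta_j\Psi(z_j)-\Psi(z)=\sum\theta_j\Psi(z_j-z),\qquad\Psi(z_j-z)+\Psi(\zeta_j)\ge\tfrac12A_j.$$
Therefore
$$\sum\theta_j\Lambda_{\tau_j}(z_j)-\Psi(z)\ge\sum\theta_j\big(-E(\tau_j)+\tfrac12A_j+\alpha(|\zeta_j|_U)\big). \tag{21}$$
By (13), $|\bar y(\tau_j)-\bar y(\tau_k)|_U\le(A_j+A_k)/8$. Hence
$$|z-\bar y(\tau_k)|_U\le\sum_j\theta_j|\zeta_j|_U+\tfrac18\sum_j\theta_j(A_j+A_k).$$
As $\alpha$ is convex, nondecreasing and $1$-Lipschitz, it follows that
$$\sum_k\theta_k\,\alpha(|z-\bar y(\tau_k)|_U)\le\sum_j\theta_j\,\alpha(|\zeta_j|_U)+\tfrac14\sum_j\theta_jA_j.$$
Inserting this in (21) gives (20). □

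By (13), (19) and (20), $\mathcal E(\bar y(t))=-E(t)=\ell(\bar y(t))$ for $t\ge1$. For $t\le1$ we have $\bar y(t)=1-t$, so $\mathcal E(\bar y(t))=\mathcal E(\bar y(1))=0$. Thus $(\bar y,\bar v,5)$ is admissible and $\Phi(y_0)\in\operatorname{int}\mathcal C$. The cost of this triplet is $\bar J=\frac12-\int E$.

### 5.2 Optimality

Let $(y,v,T)$ be admissible, with $v\in L^1(\Sigma_T)$. By (20), $\ell(y)\ge-1/11$. If $|T-5|\ge1/2$, then
$$J\ge4(T-5)^2-T/11\ge\tfrac12\ge\bar J.$$

Suppose now that $|T-5|<1/2$. Put $\tau(t)=t$ for $t\le1$. For $t>1$, let $\tau(t)$ be the smallest minimizer in (20) for $z=y(t)$, which is a Borel function of $t$. The state constraint gives
$$\gamma\ge\tfrac14\Psi(\zeta)+\alpha(|\zeta|_U)\qquad\text{for }t>1.$$
So $(y,\tau)$ is a tracking pair, and $\alpha(\rho)\le2\gamma$ on $[0,T]$. Extend $\rho$ by zero to $[0,6]$. Jensen's inequality yields
$$\frac12\int_0^T\gamma\ \ge\ \frac14\int_0^6\alpha(\rho)\ \ge\ \frac32\,\alpha(S/6)\ \ge\ \eta(S)\,S.$$
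By (15),
$$J-\bar J=\int_0^T\gamma\,dt-\mathcal G+4(T-5)^2\ge0.$$
This proves (ii).

### 5.3 The multipliers

For $t\in[0,5]$, let $\mathbf n(t)=\Psi'(\bar y(t))-\ell$. By (19), for $z\in C(\overline Q_5)$ and as $\epsilon\downarrow0$,
$$(\Lambda-\ell)\big(\Phi(\bar y(t))+\epsilon z(t)\big)\le-(1-t)^++\epsilon\langle\mathbf n(t),z(t)\rangle+o(\epsilon), \tag{22}$$
uniformly in $t$, with equality at $\epsilon=0$. By convexity, $\mathbf n(t)$ is the derivative of $\Lambda-\ell$ at $\Phi(\bar y(t))$. Hence every measure
$$\lambda=\mathbf n(t)\,m(dt),\qquad m\ge0\text{ a finite measure on }[1,5], \tag{23}$$
satisfies the inequality in (3).

Conversely, let $\lambda$ satisfy that inequality. By (22), $\langle\lambda,z\rangle\le0$ whenever $\langle\mathbf n,z\rangle<0$ on $[1,5]$. Since $\langle\mathbf n,\mathbf 1\rangle=-1$, the same is true whenever $\langle\mathbf n,z\rangle\le0$ on $[1,5]$, and the map $z\mapsto\langle\mathbf n,z\rangle$ is onto $C([1,5])$. So $\lambda$ factors through this map by a positive functional, which means that it has the form (23).

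A direct computation gives $\Phi'(\bar y(t))^*\mathbf n(t)=-\ell$. The solution of (4) is therefore independent of $x$:
$$p(t)=\frac{\nu(5-t)-m([t,5])}{|\Omega|}.$$
Condition (5) says that $p\ge0$ and $p\bar v=0$. By Proposition 4.1(i), $p=0$ almost everywhere on $]1,5[$, so $m=\nu\,dt$ on $]1,5]$. For $t<1$ we then have $|\Omega|p=\nu(1-t)-m(\{1\})$, and $p\ge0$ forces $m(\{1\})=0$.

The multipliers are thus exactly those with $\nu>0$ and $m=\nu\,dt$. For $\nu=1$ we have $p=(1-t)^+/|\Omega|$, and
$$\mathcal H(t)=\ell(\bar y(t))+\int_\Gamma p\bar v-\int_\Omega p=-E(t).$$
This proves (iii). □

## 6 Proof of Theorem 2.2

We use a change of time, as in [13], and diffuse perturbations of the control, as in [5, 9, 11]. The speed is changed only at times where $\bar y_t$ is bounded in a suitable dual space. Write $T=\bar T$.

*Step 1. Regularity of the state.* Let $\sigma_0=\min(\sigma,N)$ and $q_0=\min(q,N)$. Since $\sigma>N-1$ and $q>N/2$, we can choose $d>N$ with
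$$\frac{N-1}{\sigma_0}<\frac Nd,\qquad\frac1{q_0}<\frac1d+\frac1N.$$
Then $L^\sigma(\Gamma)$ and $L^q(\Omega)$ embed in $X=(W^{1,d'}(\Omega))'$.

On bounded time intervals, the Neumann heat kernel and its gradient are bounded by $Ct^{-(N+j)/2}e^{-|x-x'|^2/Ct}$, with $j=0$ and $j=1$ respectively [7]. The heat semigroup $\mathsf S(t)$ therefore satisfies
$$\|\mathsf S(t)\|_{X\to C(\overline\Omega)}\le Ct^{-\kappa},\qquad\kappa=\frac12+\frac N{2d}<1,$$
$$\|\mathsf S(t)\|_{L^\sigma(\Gamma)\to W^{1,d}}\le Ct^{-1+\frac N{2d}-\frac{N-1}{2\sigma_0}},\qquad\|\mathsf S(t)\|_{L^q(\Omega)\to W^{1,d}}\le Ct^{-\frac12-\frac N2(\frac1{q_0}-\frac1d)}.$$
The last two bounds are integrable, so Duhamel's formula gives $\bar y\in L^1(0,T;W^{1,d}(\Omega))$.

Define $Ay$ and $\mathcal N(t,y,v)$ in $X$ by
$$\langle Ay,\chi\rangle=\int_\Omega\nabla y\cdot\nabla\chi,\qquad\langle\mathcal N,\chi\rangle=\int_\Omega f\chi+\int_\Gamma g\chi,$$
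and let $\mathcal F(t,y,v)=\int_\Omega F+\int_\Gamma G$. Then $\bar y'=-A\bar y-\mathcal N(t,\bar y,\bar v)$ belongs to $L^1(0,T;X)$, and $\mathcal H=\nu\mathcal F+\langle\bar y',p\rangle$.

*Step 2. Variations.* Take $u\in L^\infty(0,T)$ with $u\bar y'\in L^\infty(0,T;X)$. Take finitely many numbers $\theta_j\ge0$ and controls $w_j\in L^\sigma(\Sigma_T)$, with values in $K_V$, such that
$$b_j=\mathcal N(t,\bar y,w_j)-\mathcal N(t,\bar y,\bar v)\in L^\infty(0,T;X).$$
Set $a_j=\mathcal F(t,\bar y,w_j)-\mathcal F(t,\bar y,\bar v)$, $\hat u(t)=\int_0^tu$ and $\varphi=t+\epsilon\hat u$.

Fix $1<r<\infty$ with $\kappa r'<1$. For small $\epsilon\ge0$, the operator
$$\mathcal S_\epsilon\xi(t)=\int_0^t\mathsf S(\varphi(t)-\varphi(t'))\,\xi(t')\,dt'$$
is compact from $L^r(0,T;X)$ to $C(\overline Q_T)$, and $\mathcal S_\epsilon\to\mathcal S_0$ in norm. Indeed, $\mathsf S(t)$ is compact and norm continuous for $t>0$, while the part of the integral near $t'=t$ is uniformly small.

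For each small $\epsilon>0$, choose disjoint periodic sets $I_j\subset[0,T]$ of density $\epsilon\theta_j$. By weak convergence and compactness, their common period can be taken so small that
$$\big\|\mathcal S_\epsilon[\varphi'(\mathbf 1_{I_j}-\epsilon\theta_j)b_j]\big\|_\infty+\Big|\int_0^T\varphi'(\mathbf 1_{I_j}-\epsilon\theta_j)a_j\Big|\le\epsilon^2. \tag{24}$$
Let $w=w_j$ for $t\in I_j$, and $w=\bar v$ at other times. The pair $((\bar y+\zeta)\circ\varphi^{-1},\,w\circ\varphi^{-1})$ solves (1) on $[0,\varphi(T)]$ if $\zeta(0)=0$ and
$$\zeta'+\varphi'A\zeta=\epsilon u\bar y'-\varphi'\big(\mathcal N(\varphi,\bar y+\zeta,w)-\mathcal N(t,\bar y,\bar v)\big).$$
In integral form,
$$\zeta=\mathcal S_\epsilon\Big[\epsilon u\bar y'-\varphi'\sum_j\mathbf 1_{I_j}b_j\Big]-\mathcal S_\epsilon\Big[\varphi'\big(\mathcal N(\varphi,\bar y+\zeta,w)-\mathcal N(t,\bar y,w)\big)\Big].$$

By (24), the first term equals $\epsilon\mathcal S_0[u\bar y'-\sum\theta_jb_j]+o(\epsilon)$. By (A1), $\mathcal N$ is Lipschitz in $(t,y)$ on bounded sets, uniformly in the control. The contraction principle in an exponentially weighted norm thus gives a solution $\zeta\in C(\overline Q_T)$ with $\|\zeta\|_\infty=O(\epsilon)$.

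Since $|I_j|\to0$, dominated convergence shows that the second bracket equals $\epsilon\hat u\mathcal N_t+\mathcal N_y\zeta+o(\epsilon)$ in $L^r(0,T;X)$. Let $\mathcal T=(I+\mathcal S_0\mathcal N_y)^{-1}\mathcal S_0$ be the solution operator of the linearized equation. We obtain
$$\frac\zeta\epsilon\longrightarrow h=\mathcal T\Big[u\bar y'-\hat u\mathcal N_t-\sum_j\theta_jb_j\Big]\qquad\text{in }C(\overline Q_T).$$
By the same arguments, the cost and the function $\Phi(\varphi,\bar y+\zeta)$ have right derivatives at $\epsilon=0$, given by
$$\delta J=J_yh+\int_0^T\Big(u\mathcal F+\hat u\mathcal F_t+\sum_j\theta_ja_j\Big)dt+\hat u(T)\int_\Omega L_t,\qquad\delta\Phi=\Phi_yh+\hat u\Phi_t.$$

*Step 3. Separation.* The pairs $(\delta J,\delta\Phi)$ form a convex cone in $\mathbb R\times C(\overline Q_T)$. By optimality, this cone does not meet the nonempty open convex set
$$]-\infty,0[\ \times\ \big(\operatorname{int}C([0,T];\mathcal C)-\Phi(\cdot,\bar y)\big).$$
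The Hahn–Banach theorem gives $\nu\ge0$ and $\lambda$ satisfying (3), such that $\nu\,\delta J+\langle\lambda,\delta\Phi\rangle\ge0$ for every variation.

Define $p\in L^{r'}(0,T;W^{1,d'}(\Omega))$ by
$$\int_0^T\langle\xi,p\rangle\,dt=\nu J_y\mathcal T\xi+\langle\lambda,\Phi_y\mathcal T\xi\rangle\qquad\text{for all }\xi\in L^r(0,T;X).$$
This is the solution of (4) by transposition.

Taking $u=0$ and a single control gives $\int_0^T(\nu a_1-\langle b_1,p\rangle)\,dt\ge0$. Here $w_1$ may equal any measurable selection of $K_V$ on any measurable set where both this selection and $\bar v$ are bounded, and equal $\bar v$ elsewhere. Using a countable, pointwise dense family of selections, we obtain (5).

Taking all $\theta_j=0$ and both signs of $u$ gives
$$\int_0^T(u\mathcal H+\hat u\mathcal H_t)\,dt+\langle\lambda,\hat u\Phi_t\rangle+\nu\hat u(T)\int_\Omega L_t=0.$$
The function $u$ is an arbitrary bounded function supported in $\{t\mid\|\bar y'(t)\|_X\le k\}$. By Fubini's theorem, (6) holds almost everywhere on this set. By Step 1, these sets cover $[0,T]$ up to a null set as $k\to\infty$. □

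## References

[1] L. Ambrosio, O. Ascenzi, G. Buttazzo, *Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands*, J. Math. Anal. Appl. 142 (1989), 301–316.

[2] N. Arada, J. P. Raymond, *Time optimal problems with Dirichlet boundary controls*, Discrete Contin. Dyn. Syst. 9 (2003), 1549–1570.

[3] D. Azagra, E. Le Gruyer, C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal. 274 (2018), 3003–3032.

[4] L. Bonifacius, K. Pieper, B. Vexler, *A priori error estimates for space-time finite element discretization of parabolic time-optimal control problems*, arXiv:1802.00611.

[5] E. Casas, *Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations*, SIAM J. Control Optim. 35 (1997).

[6] S. Court, K. Kunisch, L. Pfeiffer, *Hybrid optimal control problems for a class of semilinear parabolic equations*, arXiv:1611.09745.

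[7] S. D. Eidelman, S. D. Ivasishen, *Investigation of the Green matrix for a homogeneous parabolic boundary value problem*, Trans. Moscow Math. Soc. 23 (1970), 179–242.

[8] H. O. Fattorini, *Invariance of the Hamiltonian in control problems for semilinear parabolic distributed parameter systems*, Internat. Ser. Numer. Math. 118 (1994), 115–129.

[9] X. Li, J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[10] I. Petrowsky, *Zur ersten Randwertaufgabe der Wärmeleitungsgleichung*, Compositio Math. 1 (1935), 383–419.

[11] J. P. Raymond, H. Zidani, *Pontryagin's principle for state-constrained control problems governed by parabolic equations with unbounded controls*, SIAM J. Control Optim. 36 (1998), 1853–1879.

[12] J. P. Raymond, H. Zidani, *Pontryagin's principle for time-optimal problems*, J. Optim. Theory Appl. 101 (1999), 375–402.

[13] J. P. Raymond, H. Zidani, *Time optimal problems with boundary controls*, Differential Integral Equations 13 (2000), 1039–1072.

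[14] A. Schiela, *State constrained optimal control problems with states of low regularity*, SIAM J. Control Optim. 48 (2009), 2407–2432.

[15] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935), 514–517.
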